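# When Trust-Region Methods for Complementarity Problems Need a Minimal Radius

Claude

*Autonomous unpublished manuscript*

**Abstract:** Trust-region methods for a semismooth reformulation $\Phi(x)=0$ of a complementarity problem commonly raise the radius to a fixed minimum after each successful step. We ask whether the method of Kanzow and Zupke needs this reset. Without it, convergence to a BD-regular solution is either superlinear or only linear, and we show that the second case occurs. For every Kanzow–Kleinmichel NCP-function and all admissible trust-region parameters, there are positive definite linear problems in two variables, and starting points, for which the linear rate is arbitrarily slow although one Newton step would give the solution. Suppose that rejected steps halve the radius and that the ratio thresholds satisfy $\rho_1\le1/8$ and $\rho_2\ge2/3$. Then slow convergence occurs on an open set of starting points, for every subproblem solver that does at least as well as the Cauchy point. A nondecreasing minimal radius $\omega(\|\Phi(x)\|)$ guarantees superlinear convergence at all BD-regular solutions if and only if $\limsup_{t\downarrow0}\omega(t)/t=\infty$.

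**Key Words:** Complementarity problem, trust-region method, minimal radius, degenerate solution, linear convergence.

## 1 Introduction

For a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the problem NCP($F$) asks for a vector $x$ with $x\ge0$, $F(x)\ge0$ and $x^TF(x)=0$. Fix $\lambda\in(0,4)$ and put

$$\varphi(a,b):=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad \Phi_i(x):=\varphi(x_i,F_i(x)),\qquad \Psi(x):=\tfrac12\|\Phi(x)\|^2 .$$

The function $\varphi$ is due to Kanzow and Kleinmichel [8], and $\lambda=2$ gives the Fischer–Burmeister function [4]. The solutions of NCP($F$) are the zeros of $\Phi$.

Kanzow and Zupke [9], building on Jiang, Fukushima, Qi and Sun [7], minimize $\Psi$ by a trust-region method with a Gauss–Newton model. Their radius update differs from the classical one in a single respect: after a successful step, the radius is raised to at least a constant $\Delta_{\min}>0$. Such resets also appear in [5, 6, 16]. Section 3.1 of [9] asserts, without proof, that the nonsmoothness of $\Phi$ makes the reset necessary for global and for fast local convergence. We ask whether this is true.

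There are reasons for doubt. The function $\Psi$ is continuously differentiable, and near a regular solution the full Newton step passes the ratio test, so there is no Maratos effect. For smooth problems, the classical update eventually makes the trust region inactive; see [3, 10], and [14] for a recent study of more general rules. The closest negative result that we know is Yuan's example [17] of merely linear convergence. Its objective is nondifferentiable, as is that of the example of false convergence in [1]. We are not aware of such an example for a regular semismooth equation with a differentiable merit function.

Our answer has four parts.

1. Without the reset, accumulation points are still stationary. This is essentially known [15, 16]. Convergence to a BD-regular solution is either superlinear or bounded on both sides by geometric sequences (Theorem 3.3).

2. The second case occurs for every $\lambda$ and all admissible parameters, from suitable starting points of a positive definite linear problem with $n=2$ (Theorem 4.3). For a range of parameters that includes those of [9], it occurs on an open set of starting points, and one degenerate index is enough (Theorem 4.5).

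3. A nondecreasing lower bound $\omega(\|\Phi(x)\|)$ can replace $\Delta_{\min}$ at all BD-regular solutions exactly when $\omega(t)/t$ is unbounded as $t\downarrow0$ (Corollary 4.4).

4. The classical update can be kept if one solves the subproblem less accurately, by preferring a truncated Newton step near solutions (Theorem 3.4).

The counterexamples rest on the following effect. When $F$ is small compared with $x$, a degenerate index adds a barrier term to $\Psi$ whose curvature the model does not see. The iterates zigzag along this barrier, and the radius shrinks as fast as the distance to the solution.

Section 2 collects background material. Section 3 contains the convergence results and Section 4 the counterexamples. Section 5 discusses their scope.

Notation: Norms are Euclidean or spectral, and $\partial_B\Phi(x)$ is the set of limits of Jacobians of $\Phi$ at points tending to $x$. A solution $x^*$ is *BD-regular* if every matrix in $\partial_B\Phi(x^*)$ is nonsingular. An index $i$ is *degenerate* if $x_i^*=F_i(x^*)=0$. Positive definite matrices need not be symmetric. The letters $c$ and $C$ denote positive constants that may change from line to line.

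## 2 Preliminaries

We use the following facts from [8]; see also [9, Sections 1 and 2].

**Proposition 2.1** *The mapping $\Phi$ is semismooth, and strongly semismooth if $F'$ is locally Lipschitzian. The function $\Psi$ is continuously differentiable, with $\nabla\Psi(x)=H^T\Phi(x)$ for all $H\in\partial_B\Phi(x)$. A solution at which $F'$ is positive definite is BD-regular.*

The next result is the standard local theory of semismooth equations [12, 13].

**Proposition 2.2** *Let $x^*$ be a BD-regular solution. For $x$ near $x^*$, the matrices $H\in\partial_B\Phi(x)$ are nonsingular, and $H$ and $H^{-1}$ are uniformly bounded. With $e:=x-x^*$ and $d_N:=-H^{-1}\Phi(x)$,*

$$\Phi(x)=He+o(\|e\|)=\Phi'(x^*;e)+o(\|e\|),\qquad d_N=-e+o(\|e\|).$$

*The last remainder is $O(\|e\|^2)$ if $F'$ is locally Lipschitzian.*

In particular, $\|e\|$, $\|\Phi(x)\|$, $\|\nabla\Psi(x)\|$ and $\|d_N\|$ agree up to constant factors near $x^*$. We also need a continuity estimate.

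**Lemma 2.3** *As $x$ and $y$ tend to a solution $x^*$,*

$$\|\nabla\Psi(y)-\nabla\Psi(x)\|\le C\|y-x\|+o(1)\|\Phi(x)\|.$$

**Proof.** The function $\frac12\varphi^2$ is continuously differentiable, positively homogeneous of degree two and smooth away from the origin. Its gradient is therefore Lipschitzian. Let $A_i(x)$ and $B_i(x)$ be its partial derivatives at $(x_i,F_i(x))$. Then $A$ and $B$ are locally Lipschitzian, $\|B(x)\|\le C\|\Phi(x)\|$, and

$$\nabla\Psi(y)-\nabla\Psi(x)=A(y)-A(x)+F'(y)^T(B(y)-B(x))+(F'(y)-F'(x))^TB(x).$$

The continuity of $F'$ gives the claim. □

## 3 Trust-Region Methods with a Variable Minimal Radius

### 3.1 Algorithm

Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. The choice $\omega\equiv\Delta_{\min}$ below gives the method of [9], and $\omega\equiv0$ gives the classical update.

**Algorithm 3.1**

(S.0) Choose $x^0\in\mathbb R^n$, $\Delta_0>0$, $0<\rho_1<\rho_2<1$ and $0<\sigma_1<1<\sigma_2$. Set $k:=0$.

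(S.1) If $g^k:=\nabla\Psi(x^k)$ vanishes, stop.

(S.2) Select $H_k\in\partial_B\Phi(x^k)$ and a subspace $V_k$ that contains $g^k$ and, if $H_k$ is nonsingular, also $d_N^k:=-H_k^{-1}\Phi(x^k)$. Let $d^k$ minimize

$$q_k(d):=\tfrac12\|\Phi(x^k)+H_kd\|^2\quad\text{subject to}\quad d\in V_k,\ \ \|d\|\le\Delta_k .$$

(S.3) Put $p_k:=q_k(0)-q_k(d^k)$ and $r_k:=(\Psi(x^k)-\Psi(x^k+d^k))/p_k$. If $r_k<\rho_1$, set $x^{k+1}:=x^k$ and $\Delta_{k+1}:=\sigma_1\Delta_k$. Otherwise the iteration is *successful*, and we set $x^{k+1}:=x^k+d^k$ and

$$\Delta_{k+1}:=\begin{cases}\max\{\omega(\|\Phi(x^{k+1})\|),\Delta_k\}&\text{if } r_k<\rho_2,\\ \max\{\omega(\|\Phi(x^{k+1})\|),\sigma_2\Delta_k\}&\text{if } r_k\ge\rho_2 .\end{cases}$$

Increase $k$ by one and go to (S.1).

In this section we assume that the algorithm does not stop. Since $g^k\in V_k$, Powell's estimate [11] gives

$$p_k\ge\tfrac12\|g^k\|\min\{\Delta_k,\ \|g^k\|/\|H_k\|^2\}.\tag{1}$$

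### 3.2 Global Convergence

The reset plays no role here. We include the classical argument (cf. [3, 15]) because we shall use it again.

**Proposition 3.2** *For every $\omega$, each accumulation point of $\{x^k\}$ is a stationary point of $\Psi$.*

**Proof.** Let $\bar x$ be a nonstationary accumulation point. By (1), there is a closed ball $B$ centred at $\bar x$ such that $p_k\ge c\min\{\Delta_k,1\}$ whenever $x^k\in B$. The local uniform continuity of $\nabla\Psi$ then yields $\bar\Delta>0$ such that every iteration with $x^k\in B$ and $\Delta_k\le\bar\Delta$ is successful.

A successful step from $B$ reduces $\Psi$ by at least $\rho_1c\min\{\|d^k\|,1\}$. Since $\{\Psi(x^k)\}$ converges, the iterates can travel from the concentric ball of half the radius to the outside of $B$ only finitely often. Hence they eventually remain in $B$, and $\Delta_k$ is bounded away from zero. Then infinitely many iterations are successful, and each reduces $\Psi$ by a fixed amount. This is impossible. □

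### 3.3 Local Convergence

The decisive condition on $\omega$ is

$$\limsup_{t\downarrow0}\ \omega(t)/t=\infty.\tag{2}$$

**Theorem 3.3** *Suppose that a BD-regular solution $x^*$ is an accumulation point of $\{x^k\}$. Then $x^k\to x^*$, and exactly one of the following holds.*

*(F) For all large $k$, $x^{k+1}=x^k+d_N^k$. The convergence is Q-superlinear, and Q-quadratic if $F'$ is locally Lipschitzian.*

*(L) For some $\theta<1$ and all large $k$, we have $\Delta_k<\|d_N^k\|$ and $c\,\sigma_1^k\le\|x^k-x^*\|\le C\theta^k$.*

*Case (F) holds if $x^*$ has no degenerate index, and also if (2) is satisfied.*

**Proof.** The numbers $t_k:=\|\Phi(x^k)\|$ are nonincreasing and tend to zero. From $q_k(d^k)\le q_k(0)$ we get $\|H_kd^k\|\le2t_k$. Thus $\|d^k\|\le Ct_k$ and $\|x^k-x^*\|\le Ct_k$ whenever $x^k$ lies in a fixed small neighbourhood of $x^*$. For large $k$, the next iterate then lies in this neighbourhood too. Therefore $x^k\to x^*$, and (1) gives

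$$p_k\ge c\,t_k\min\{\Delta_k,t_k\},\qquad p_k\ge c\,t_k\|d^k\|.\tag{3}$$

Suppose that $\|d_N^k\|\le\Delta_k$ for one sufficiently large $k$. Then $d^k=d_N^k$. By Proposition 2.2 the iteration is successful, and $\|d_N^{k+1}\|\le\|d_N^k\|\le\Delta_{k+1}$. Induction yields (F).

Otherwise $\Delta_k<\|d_N^k\|\le Ct_k$ for all large $k$. The lower bound in (L) follows from $\Delta_k\ge\sigma_1^k\Delta_0$. Lemma 2.3 and (3) give

$$|r_k-1|\le C\Delta_k/t_k+o(1).$$

So late iterations are successful whenever $\Delta_k/t_k$ is small. This quotient does not decrease in a successful iteration. Consequently

$$c\,t_k\le\Delta_k\le C\,t_k\tag{4}$$

for all large $k$. By (4), the number of consecutive unsuccessful iterations is bounded. By (3) and (4), each successful iteration reduces $\Psi$ by a fixed factor. This proves (L).

If no index is degenerate, then $\Phi$ is continuously differentiable near $x^*$. The actual and predicted reductions differ by $o(t_k\|d^k\|)$, so $r_k\to1$ by (3). The radius is then eventually nondecreasing, which excludes (L).

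Finally, suppose that (L) holds. By (4) and $\Delta_{k+1}\ge\sigma_1\Delta_k$, we have $t_{k+1}\ge c\,t_k$. Each late value $t_k$ first appears directly after a successful iteration, so (S.3) and (4) give $\omega(t_k)\le Ct_k$. For small $t>0$, choose $k$ with $t_{k+1}<t\le t_k$. Then $\omega(t)\le\omega(t_k)\le Ct$, and (2) fails. □

Case (L) can also be excluded by changing the step instead of the radius. If $H_k$ is nonsingular, define the truncated Newton step

$$\tilde d^k:=\tau_kd_N^k,\qquad \tau_k:=\min\{1,\Delta_k/\|d_N^k\|\}.$$

**Theorem 3.4** *Let $\omega\equiv0$. At the end of (S.2), replace $d^k$ by $\tilde d^k$ whenever the latter exists and*

$$q_k(0)-q_k(\tilde d^k)\ge\min\{1,\|\Phi(x^k)\|\}\,\bigl(q_k(0)-q_k(d^k)\bigr).\tag{5}$$

*Then every accumulation point is stationary. If one of them is a BD-regular solution, the sequence converges to it and (F) holds.*

**Proof.** Near a nonstationary point, the factor in (5) is bounded away from zero. The proof of Proposition 3.2 therefore applies. The proof that $x^k\to x^*$ in Theorem 3.3 also applies.

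Near $x^*$, the left side of (5) equals $(2\tau_k-\tau_k^2)\Psi(x^k)$, while

$$q_k(0)-q_k(d^k)\le\min\{\Psi(x^k),\|g^k\|\Delta_k\}\le C\tau_k\Psi(x^k).$$

Hence (5) holds for all large $k$.

Put $e:=x^k-x^*$ and $y:=x^k+\tau d_N^k$ with $\tau\in[0,1]$, and let $H\in\partial_B\Phi(y)$. Then $y-x^*=(1-\tau)e+o(\|e\|)$. Since $\Phi'(x^*;\cdot)$ is Lipschitzian and positively homogeneous, Proposition 2.2 gives, uniformly in $\tau$,

$$\Phi(y)=(1-\tau)\Phi(x^k)+o(\|e\|),\qquad (1-\tau)Hd_N^k=-\Phi(y)+o(\|e\|).$$

It follows that

$$\nabla\Psi(y)^Td_N^k=\Phi(x^k)^T(1-\tau)Hd_N^k+o(\|e\|^2)=-2(1-\tau)\Psi(x^k)+o(\Psi(x^k)).$$

Integration over $[0,\tau_k]$ shows that $r_k\to1$. The radius is thus eventually nondecreasing. Since $d_N^k\to0$, we obtain (F). □

## 4 Counterexamples

Unless stated otherwise, $\omega\equiv0$ in this section. Given $\vartheta\in(0,1)$, we call an infinite run of Algorithm 3.1 *$\vartheta$-slow* if it converges to a solution $x^*$ and

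$$\|\Phi(x^k)\|\le\vartheta\Delta_k,\qquad \Delta_k\le\vartheta\|x^k-x^*\|\qquad\text{for all }k.$$

Such a run satisfies $\|x^{k+1}-x^*\|\ge(1-\vartheta)\|x^k-x^*\|$ for all $k$.

### 4.1 A Family of Problems and Its Limit

Fix $\beta>0$ and put $\kappa:=1+\beta^2$. For small $\varepsilon>0$, let

$$M:=\delta M_0,\qquad M_0:=\begin{pmatrix}\beta\kappa/2&-1\\ \kappa&\beta\end{pmatrix},\qquad \delta:=\frac{2\beta^3\kappa}{\lambda}\,\varepsilon^2 .$$

The symmetric part of $M_0$ has a positive diagonal and determinant $\beta^2\kappa/2-\beta^4/4>0$. Thus $M$ is positive definite. We consider continuously differentiable mappings $F$ with

$$F(x^*)=0\ \text{ for some }x^*=(0,b)^T,\ b\ge0,\qquad \|F'(x)-M\|\le\varepsilon^4\ \text{ for all }x.\tag{6}$$

For small $\varepsilon$, such an $F$ is strongly monotone, so $x^*$ is the unique solution and is BD-regular. If $b>0$, only the first index is degenerate.

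We describe a point $x$ with $x_2>b$ and a radius $\Delta$ by

$$x=x^*+\xi\,\bigl(\varepsilon(u+\beta),\,1\bigr)^T,\qquad \Delta=\varepsilon\xi D,$$

and call $(u,D)$ their *state*. For a fixed $\Delta$, the map $x\mapsto(u,D)$ is a homeomorphism from this half-plane onto $\mathbb R\times(0,\infty)$.

The limit $\varepsilon\to0$ is governed by the convex function

$$f(u):=\frac{u^2}{2(1+u/\beta)}\quad(u>-\beta),\qquad f(u):=+\infty\quad(u\le-\beta).$$

For $u>-\beta$ and $D>0$, define

$$N(u):=\sqrt{1+f'(u)^2},\qquad s(u):=\frac{f'(u)}{N(u)},\qquad T(u,D):=u-Ds(u),$$

$$R(u,D):=\frac1{N(u)^2}+\frac{f(u)-f(T(u,D))}{D\,N(u)} .$$

Here $T$ describes a gradient step of length $D$ for the function $(u,v)\mapsto f(u)+v$, and $R$ is its ratio of actual to linearly predicted reduction. By convexity, $R$ is nonincreasing in $D$.

The next lemma needs only that the step is at least as good as the Cauchy point:

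$$\|d^k\|\le\Delta_k,\qquad q_k(d^k)\le\min\{q_k(-tg^k):0\le t\le\Delta_k/\|g^k\|\}.\tag{7}$$

This holds for the steps of Algorithm 3.1, and also for dogleg and truncated conjugate gradient steps.

**Lemma 4.1** *Let $K\subset(-\beta,\infty)\times(0,\infty)$ be compact. Consider an iteration with state $(u,D)\in K$ whose step satisfies (7), and let $u^+,\xi^+$ be the coordinates of $x^k+d^k$. As $\varepsilon\to0$,*

$$u^+=T(u,D)+o(1),\qquad \frac{\xi^+}{\xi}=1-\varepsilon\Bigl(\frac D{N(u)}+o(1)\Bigr),$$

$$\max\{r_k,0\}=\max\{R(u,D),0\}+o(1),\qquad \|\Phi(x^k)\|=O(\varepsilon^2\xi).$$

*These estimates are uniform in the state, in $\xi>0$, in the step and in the data (6).*

**Proof.** Put $\gamma:=2-\lambda/2$. For $a>0$ and small $|t|$, Taylor expansion gives

$$\varphi(a,at)=\gamma a\bigl(-t+\tfrac\lambda4t^2+O(t^3)\bigr),\qquad \nabla\varphi(a,at)=-\gamma\bigl(\tfrac\lambda4t^2+O(t^3),\ 1+O(t)\bigr)^T .$$

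Write $z:=u+\beta$, so that $f(u)+\beta^2=\beta z/2+\beta^3/(2z)$. By (6),

$$F_1(x)=\delta\xi\bigl(-1+\varepsilon\beta\kappa z/2+O(\varepsilon^2)\bigr),\qquad F_2(x)=\delta\xi\bigl(\beta+\varepsilon\kappa z+O(\varepsilon^2)\bigr).$$

Since $x_1=\varepsilon\xi z$ and $x_2\ge\xi$, we have $F_1/x_1=O(\varepsilon)$ and $F_2/x_2=O(\varepsilon^2)$. Hence

$$\Phi_1=\gamma\delta\xi\Bigl(1-\varepsilon\frac{\beta\kappa z}2+\varepsilon\frac{\beta^3\kappa}{2z}+O(\varepsilon^2)\Bigr),\qquad \Phi_2=-\gamma\delta\xi\bigl(\beta+\varepsilon\kappa z+O(\varepsilon^2)\bigr),\tag{8}$$

$$H_k=-\gamma\delta\Bigl(M_0+\operatorname{diag}\Bigl(\frac{\beta^3\kappa}{2z^2},0\Bigr)+O(\varepsilon)\Bigr).\tag{9}$$

This proves the bound on $\|\Phi(x^k)\|$. With $W:=\kappa\gamma^2\delta^2$, it also gives

$$\Psi(x^k)=W\xi^2\bigl(\tfrac12+\varepsilon(f(u)+\beta^2)+O(\varepsilon^2)\bigr),\qquad g^k=W\xi\bigl((f'(u),1)^T+O(\varepsilon)\bigr).\tag{10}$$

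In particular, $\|H_k\|^2\Delta_k=O(\varepsilon)\|g^k\|$. Condition (7) therefore implies $-(g^k)^Td^k\ge(1-O(\varepsilon))\Delta_k\|g^k\|$, and

$$d^k=-\Delta_k\bigl(g^k/\|g^k\|+O(\sqrt\varepsilon)\bigr),\qquad p_k=W\varepsilon\xi^2\bigl(DN(u)+O(\varepsilon)\bigr).$$

The formulas for $u^+$ and $\xi^+$ follow, and $z^+:=u^+ +\beta$ is bounded.

Fix a small $z_0>0$. If $z^+\ge z_0$, the expansion of $\Psi$ in (10) also holds at the trial point, and it gives $r_k=R(u,D)+o(1)$.

If $z^+<z_0$, we use that $\varphi$ is nonincreasing in its first argument and replace this argument by $\varepsilon\xi^+z_0$. This gives a positive lower bound for $\Phi_1$ at the trial point. The bound has the form (8), with $z_0$ in the denominator. Thus

$$\Psi(x^k+d^k)\ge W(\xi^+)^2\Bigl(\frac12+\varepsilon\Bigl(\frac{\beta z^+}2+\frac{\beta^3}{2z_0}\Bigr)+O(\varepsilon^2)\Bigr).$$

If $z_0$ is small enough, depending only on $K$ and $\beta$, then both $r_k$ and $R(u,D)$ are negative for small $\varepsilon$. □

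**Corollary 4.2** *Let $K$ be as in Lemma 4.1 and let $\vartheta\in(0,1)$. For all sufficiently small $\varepsilon$, every run with steps satisfying (7) and with all states in $K$ is $\vartheta$-slow.*

**Proof.** By (10), the run does not stop. An unsuccessful iteration multiplies $D$ by $\sigma_1$, so infinitely many iterations are successful. Each of these multiplies $\xi$ by at most $1-c\varepsilon$, whence $x^k\to x^*$. The two inequalities follow from $\|\Phi(x^k)\|=O(\varepsilon^2\xi)$, $\Delta_k=\varepsilon\xi D$ and $\|x^k-x^*\|\ge\xi$. □

### 4.2 Slow Convergence for All Parameters

In this subsection $F(x)=Mx$ and $x^*=0$. Then $\Phi$ is positively homogeneous, so $H_kx^k=\Phi(x^k)$ and $x^k+d_N^k=x^*$.

The step $d^k$ solves the full trust-region subproblem for every admissible $V_k$. Indeed, if $V_k\neq\mathbb R^2$, then $g^k$ is parallel to $d_N^k$. It is therefore an eigenvector of $H_k^TH_k$, and the full solution is a multiple of it.

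**Theorem 4.3** *Let $\lambda,\rho_1,\rho_2,\sigma_1,\sigma_2,\Delta_0$ be any admissible parameters, and let $\vartheta\in(0,1)$. There are a positive definite $M\in\mathbb R^{2\times2}$ and a starting point such that Algorithm 3.1 with $\omega\equiv0$ is $\vartheta$-slow for $F(x)=Mx$.*

**Proof.** We construct a rectangle of states, each of which is reached from some state of the same rectangle.

(i) The function $s$ increases from $-1$ to $s_\infty:=\beta/\sqrt{4+\beta^2}$, and $s(0)=0$. Choose $\beta$ so small that $\bar s:=3\sigma_2s_\infty$ satisfies $1-2\bar s^2>\rho_2$. On the half-line $\mathcal H:=\{u>-\beta:s(u)\ge-\bar s\}$ we have $|f'|\le L:=\bar s/\sqrt{1-\bar s^2}<1$. If both $u$ and $T(u,D)$ lie in $\mathcal H$, it follows that

$$R(u,D)\ge\frac{1-L^2}{1+L^2}=1-2\bar s^2>\rho_2 .\tag{11}$$

Put $\mu_j:=\sigma_1^j\sigma_2^2$ and fix an integer $J$ with $\mu_J<1$. The interval

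$$I=[u_1,u_2]:=\{u:\ \tfrac12\sigma_1^J\sigma_2s_\infty\le-s(u)\le2\sigma_2s_\infty\}$$

lies in $(-\beta,0)$ and in the interior of $\mathcal H$. For $0\le j\le J$, define

$$U_j(u,D):=T\bigl(T(u,D),\,\sigma_1^j\sigma_2D\bigr).$$

As $D\to\infty$, we have $T(u,D)\to\infty$ and $U_j(u,D)/D\to-s(u)-\sigma_1^j\sigma_2s_\infty$, uniformly on $I$. Hence there is $D_1>0$ such that, for $D\ge D_1$ and $u\in I$,

$$U_j(u_1,D)>1,\qquad U_j(u_2,D)<-\beta-1\qquad(0\le j\le J),\tag{12}$$

$$U_i(u,D)<U_j(u,D)-\beta-1\qquad(0\le i<j\le J).\tag{13}$$

Choose $D_2$ and $\hat D$ with $\mu_0D_1<\hat D<\mu_JD_2$, and put $Q:=I\times[D_1,D_2]$.

(ii) For $j\in\{0,J\}$, define a map $S_j$ on $Q$ as follows. From a point and radius $\Delta$ with the given state, take the trust-region step. From the resulting point, take the step with radius $\sigma_1^j\sigma_2\Delta$. Record the state of the final point with radius $\mu_j\Delta$. No ratio test is made.

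By homogeneity, the result does not depend on $\xi$. By (9), the subproblems are strictly convex for small $\varepsilon$, so $S_j$ is continuous. Lemma 4.1 shows that $S_j(u,D)\to(U_j(u,D),\mu_jD)$ uniformly on $Q$ as $\varepsilon\to0$.

Suppose that $\zeta\in Q$ and $S_j(\zeta)\in Q$. For small $\varepsilon$, Algorithm 3.1 then does carry $\zeta$ to $S_j(\zeta)$. The first step has ratio above $\rho_2$ by (11) and Lemma 4.1. The next $j$ trial steps are rejected, because (13) gives $U_i<-\beta$ for $i<j$. The last step again has ratio above $\rho_2$ by (11), since $U_j$ is within $o(1)$ of $I$.

(iii) Let $(\bar u,\bar D)\in Q$. Take $j=0$ if $\bar D\ge\hat D$, and $j=J$ otherwise. Then $\mu_jD_1<\bar D<\mu_jD_2$, with margins independent of $\bar D$. Together with (12), this shows that for small $\varepsilon$ each component of $S_j-(\bar u,\bar D)$ has opposite signs on the corresponding opposite sides of $Q$. By the Poincaré–Miranda theorem, this map has a zero. Thus $Q\subseteq S_0(Q)\cup S_J(Q)$.

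Put $Q_0:=Q$ and $Q_{m+1}:=S_0^{-1}(Q_m)\cup S_J^{-1}(Q_m)$. These sets are compact, nested and nonempty, so their intersection $Q_\infty$ is nonempty. Each point of $Q_\infty$ is mapped into $Q_\infty$ by $S_0$ or by $S_J$. By (ii), a run with initial state in $Q_\infty$ keeps returning to $Q_\infty$. Its intermediate states lie in a compact subset of $(-\beta,\infty)\times(0,\infty)$ that is independent of $\varepsilon$. Corollary 4.2 completes the proof. □

This shows that condition (2) is sharp.

**Corollary 4.4** *Fix admissible parameters and a nondecreasing $\omega$. Then (F) holds for every $F$ and every infinite run of Algorithm 3.1 that accumulates at a BD-regular solution if and only if $\omega$ satisfies (2).*

**Proof.** Sufficiency is part of Theorem 3.3. If (2) fails, then $\omega(t)\le Ct$ on some interval $(0,\bar t\,]$. Take the run of Theorem 4.3 with $\vartheta<\min\{1,1/C,\bar t/\Delta_0\}$. It satisfies $\|\Phi(x^k)\|\le\bar t$ and $\omega(\|\Phi(x^k)\|)\le\Delta_k$ for all $k$. It is therefore also a run for the given $\omega$, and it does not converge superlinearly. □

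### 4.3 An Open Set of Starting Points

Theorem 4.3 leaves open whether slow runs are exceptional. The next result shows that they can be stable under perturbations. It covers the values $\rho_1=10^{-4}$, $\rho_2=0.75$, $\sigma_1=0.5$ and $\sigma_2=2$ used in [9].

**Theorem 4.5** *Let $\lambda\in(0,4)$, $\vartheta\in(0,1)$ and*

$$\sigma_1=\tfrac12,\qquad \sigma_2>1,\qquad 0<\rho_1\le\tfrac18,\qquad \tfrac23\le\rho_2<1 .$$

*There is $\beta>0$ such that the following holds for all sufficiently small $\varepsilon$. For every $F$ satisfying (6) and every $\Delta_0>0$, there is a nonempty open set of starting points from which Algorithm 3.1 with $\omega\equiv0$ is $\vartheta$-slow. This remains true if (S.2) returns arbitrary steps satisfying (7).*

**Proof.** We use the period-two oscillation of normalized gradient steps across a valley, a phenomenon known from other settings (see, e.g., [2]). Along this oscillation $D$ grows slowly until a step is rejected. We choose $\beta$ so that the subsequent excursion leads back to the oscillation. Steps (i) and (ii) concern only $T$ and $R$.

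(i) Put $\alpha:=1/\beta$. The formula $f(u)=u^2/(2+2\alpha u)$ extends smoothly to $\alpha=0$, where

$$T(u,D)=u\Bigl(1-\frac D{N(u)}\Bigr),\qquad R(u,D)=1-\frac{Du^2}{2N(u)^3}.$$

Let $D\in\mathcal D:=[5/2,\,3/\sqrt{\rho_1}]$. For $\alpha=0$, the map $T(\cdot,D)$ interchanges the points $u_\pm=\pm\sqrt{D^2/4-1}$. At these points,

$$\partial_uT=1-8/D^2\in(-1,1),\qquad R=4/D^2<\rho_2 .$$

By the implicit function theorem, there is $\alpha_0>0$ such that these cycles continue smoothly to cycles $u_-(D)<0<u_+(D)$ for $\alpha\in[0,\alpha_0]$. We may assume that $|\partial_uT|<1$ along them, and that the functions $R_\pm(D):=R(u_\pm(D),D)$ are strictly decreasing on $\mathcal D$ with values in $(0,\rho_2)$.

Let $D_c$ be the solution of $R_-(D_c)=\rho_1$. It depends continuously on $\alpha$. At $\alpha=0$ we have $D_c=2/\sqrt{\rho_1}\ge2\sqrt8$ and

$$R(u_-(D_c),D_c/2)=\tfrac12(1+\rho_1),\qquad R(u_+(D),2D)=8/D^2-1 .$$

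After reducing $\alpha_0$, we therefore have $[D_c/2,D_c]\subset\operatorname{int}\mathcal D$ and

$$\rho_1<R(u_-(D_c),D_c/2)<\rho_2,\qquad R(u_+(D),2D)<\rho_1\quad\text{for }D\in[D_c/2,D_c].\tag{14}$$

For $\alpha>0$ the cycles are asymmetric. Put $\eta_\pm:=1+\alpha u_\pm$. The cycle equations imply $f'(u_+)=-f'(u_-)$, that is, $\eta_+^{-2}+\eta_-^{-2}=2$. The inequality of arithmetic and geometric means gives $\eta_+\eta_->1$, and then $\eta_++\eta_->2$. Hence

$$u_++u_->0,\qquad f(u_+)-f(u_-)=\frac{\eta_+-\eta_-}{2\alpha^2}\Bigl(1-\frac1{\eta_+\eta_-}\Bigr)>0 .$$

In particular, $R_+>R_-$ for $\alpha>0$. Moreover, the halved step from $u_-(D_c)$ ends at

$$w(\alpha):=T(u_-(D_c),D_c/2)=\tfrac12\bigl(u_+(D_c)+u_-(D_c)\bigr),$$

where $w(0)=0$ and $w(\alpha)>0$ for $\alpha>0$.

(ii) Let $m$ be a large even integer, and put $E_i:=\sigma_2^iD_c/2$. Let $j\ge0$ be the integer with $1\le2^{-j}\sigma_2^m<2$, and define

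$$D^\circ:=2^{-j}E_m\in[D_c/2,D_c),\qquad v_m:=u_+(D^\circ).$$

The number $v_m$ is positive and bounded independently of $m$ and $\alpha$.

Since $s'(0)=1$, there is $h>0$ such that $s'\ge0.9$ on $[-h,h]$ for all $\alpha\in[0,\alpha_0]$. For $D\ge5/2$, it follows that $\partial_uT\le-D/2$ on this interval. Also $T(0,D)=0$. For large $m$, we can therefore solve successively and uniquely for $v_{m-1},\dots,v_0\in[-h,h]$ in

$$T(v_i,E_i)=v_{i+1}.$$

These numbers depend continuously on $\alpha$, alternate in sign, and satisfy $|v_i|\le2|v_{i+1}|/E_i$. Thus $v_0>0$, and

$$\max_{i<m}|v_i|\le2v_m/E_{m-1}\to0\qquad(m\to\infty)$$

uniformly in $\alpha$. Furthermore,

$$R(v_i,E_i)\ge N(v_i)^{-2}-f(v_{i+1})/E_i ,$$

and the right side tends to $1$, uniformly in $i<m$ and $\alpha$.

Fix $m$ so large that all these ratios exceed $\rho_2$ and $v_0<w$ at $\alpha=\alpha_0$. At $\alpha=0$ we have $v_0>w$. Hence $v_0=w$ for some $\alpha\in(0,\alpha_0)$. We fix this $\alpha$, and with it $\beta$.

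Now let the step at the state $(u_-(D_c),D_c)$ be rejected. The iteration defined by $T$ and $R$ continues as follows.

- By (14), the halved step is accepted with no further change of the radius. It leads to $(v_0,E_0)$.
- The next $m$ steps have ratio above $\rho_2$. They lead to $(v_m,E_m)$.
- By (14) and the monotonicity of $R$, the next $j$ steps are rejected. They lead to $(u_+(D^\circ),D^\circ)$.

All comparisons with $\rho_1$ and $\rho_2$ in this finite excursion are strict.

(iii) We return to the algorithm. Choose $D',D''\in\operatorname{int}\mathcal D$ with $D^\circ<D'<D_c<D''$ and $R_+(D'')>\rho_1$. By compactness, there are $\theta<1$ and $\bar e>0$ such that, whenever $D\in\mathcal D$ and $|u-u_\pm(D)|\le\bar e$,

$$|\partial_uT|\le\theta,\qquad R<\rho_2,\qquad\text{and}\qquad R>\rho_1\ \text{ if }D\le D' .$$

Let $\mathcal E$ be a small open neighbourhood of $(u_+(D^\circ),D^\circ)$ whose closure lies in the set

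$$\{(u,D):\ |u-u_+(D)|<\bar e,\ \ 5/2<D<D'\}.$$

Start from a state in $\mathcal E$. Let $e_k:=|u_k-u_\pm(D_k)|$, where $(u_k,D_k)$ is the state at iteration $k$ and the sign alternates with $k$. As long as the iterations are successful and $D_k\le D''$, Lemma 4.1 shows inductively that $\Delta_k$ is unchanged and

$$c\varepsilon\le D_{k+1}-D_k\le C\varepsilon,\qquad e_{k+1}\le\theta e_k+o(1)\le\bar e .$$

No step is rejected while $D_k\le D'$. Reaching $D'$ takes at least $c/\varepsilon$ iterations, so from then on $e_k=o(1)$ and $r_k=R_\pm(D_k)+o(1)$.

On $[D',D'']$, the function $R_+$ exceeds $\rho_1$, while $R_-$ decreases strictly through $\rho_1$ at $D_c$. A step is therefore rejected before $D_k$ reaches $D''$, and the first rejection occurs at a state $(u_-(D_c),D_c)+o(1)$.

By Lemma 4.1 and continuity, the algorithm now follows the finite excursion of (ii) with errors $o(1)$. It arrives at $(u_+(D^\circ),D^\circ)+o(1)$, which lies in $\mathcal E$ for small $\varepsilon$. All estimates are uniform in the initial state and in $\xi$, so the argument repeats indefinitely.

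The states thus remain in a compact subset of $(-\beta,\infty)\times(0,\infty)$ that is independent of $\varepsilon$, and Corollary 4.2 applies. For a given $\Delta_0$, the points $x^0$ with state in $\mathcal E$ form a nonempty open set. □

## 5 Final Remarks

The assertion of [9] is correct as far as fast local convergence is concerned, although the reset is not needed for global convergence. The failure requires neither a singular Jacobian nor a nonlinear $F$. It also cannot be repaired by a minimal radius proportional to $\|\Phi(x^k)\|$, whatever the constant. A bound such as $\|\Phi(x^k)\|^{1/2}$ suffices.

Theorems 3.4 and 4.5 identify the cause. Near a BD-regular solution, the model is asymptotically exact along the Newton direction at every step length. In our examples, a step that matches the Cauchy decrease must nearly follow the negative gradient, and along that direction the model can remain poor arbitrarily close to the solution.

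Some limitations should be noted. The examples are badly scaled by design, and the value of $\beta$ in Theorem 4.5 comes from an intermediate value argument. We make no claim about how often the effect arises in applications. We do not know whether an open set of slow starting points exists for every admissible choice of parameters. Finally, our results concern the monotone method with fixed $\lambda$ that is analysed in [9]. They do not cover the nonmonotone strategy and the dynamic choice of $\lambda$ in its implementation.
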